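# A Chance-Level Barrier to Adiabatic Encoding of MPS Classifiers at Bond Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adiabatic encoding turns a pre-trained matrix product state (MPS) classifier into a quantum circuit by removing postselection gradually. We prove that it can lose essentially all of its accuracy even when its own ansatz contains an exact postselection-free classifier. We construct a dataset on $L$ bits that a ladder of CNOT and SWAP gates classifies exactly, and that a certain MPS of bond dimension two classifies with error $2^{-\Omega(\sqrt L)}$. Every continuous path of bond dimension two from this MPS to a postselection-free circuit contains a point with single-shot accuracy at most $1/2+L^{-c}$, for an absolute constant $c>0$. This holds for all schedules and all completely positive maps, provided the success probability stays positive on the data. A second bond qubit removes the barrier. However, algorithms that access the data through statistical queries of tolerance $2^{-\Theta(\sqrt L)}$ then need $2^{\Omega(\sqrt L)}$ queries to find a good postselection-free circuit.

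*Introduction.—* A common response to the poor trainability of quantum neural networks is to train a tensor network classically and use it to initialize a circuit [1–3]. For classifiers, the resulting circuit needs postselection. Murota [4] proposed to remove it by *adiabatic encoding*: the rejected measurement outcomes receive a weight $w$, which is raised from $0$ to $1$ while the gates are re-optimized. In experiments at bond dimension two, the accuracy of the MPS survives this process, including on a dataset with a provable barren plateau. A related interpolation appears in Ref. [5].

How far could these experiments be turned into a guarantee? Postselection adds computational power to machines with small memory [6], so a guarantee must assume that a good postselection-free circuit exists. The question is then whether the pre-trained model can be led to one. Earlier work on loss landscapes does not answer it. Poor local minima are known for quantum circuits [7,8], and disconnected global minima for classical networks [9]. Paths between minima of circuits [10] and jumps of the minimum under warm starts [11] have been studied numerically. For MPS, gauge freedom has been linked to an absence of poor local minima [12]. We know of no proof of a barrier between a postselected classifier and an equally good postselection-free one.

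In this work we prove such a barrier at bond dimension two, the case treated in Ref. [4]. Its height is asymptotically the full gap between perfect classification and guessing. It applies to every continuous deformation of the given MPS, so changing the schedule, loss or regularizer does not help. We also show that doubling the bond dimension always removes such barriers, although on our dataset the path that appears is hard to find from loss and gradient estimates.

*Preliminaries.—* A *sequential classifier* of bond dimension $\chi$ on $L$ bits consists of $\chi\times\chi$ matrices $\rho,E_0,E_1\succeq0$ and completely positive (CP) maps $\Phi_j^0,\Phi_j^1$ at each site $j$. Its output distribution is

$$
P(\ell\mid x)=\frac{\tau_\ell(x)}{\tau_0(x)+\tau_1(x)},\qquad
\tau_\ell(x)=\operatorname{tr}\big[E_\ell\,\Phi_L^{x_L}\cdots\Phi_1^{x_1}(\rho)\big]. \tag{1}
$$

We require the denominator to be positive on every data point. The classifier is *postselection-free* if $\operatorname{tr}\rho=1$, all maps preserve the trace, and $E_0+E_1=I$.

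The weighted quantum MPS (qMPS) of Ref. [4] is a special case with $\chi=2$. The first site loads $|x_1\rangle$ into the bond qubit, and $E_\ell=|\ell\rangle\langle\ell|$. Each later site applies a two-qubit gate $U_j$ and measures one qubit:

$$
\Phi_j^x(\rho)=K_0^x\rho K_0^{x\dagger}+w\,K_1^x\rho K_1^{x\dagger},\qquad K_m^x=\langle m|U_j|x\rangle . \tag{2}
$$

At $w=1$ this is postselection-free. At $w=0$ it is the MPS classifier with complex tensors $A^x=K_0^x$, and all tensors with $\sum_xA^xA^{x\dagger}=I$ arise in this way.

An *encoding path* is a continuous family of sequential classifiers of fixed bond dimension that ends at a postselection-free one. This allows non-monotone and site-dependent weights, ancillas, and a trainable readout.

We measure performance by the *separation*

$$
W=\min\ \mathbb E\,\big|P(1\mid x^1)-P(1\mid x^0)\big| ,
$$

where the minimum is over couplings of inputs $x^0,x^1$ drawn from the two classes. For balanced labels, a rule that sees the outputs of $N$ accepted shots is correct with probability at most $(1+NW)/2$. In particular, the single-shot accuracy and, by Jensen's inequality, the negative log-likelihood satisfy

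$$
\mathbb E\,P(\ell\mid x)\le\frac{1+W}{2},\qquad -\mathbb E\ln P(\ell\mid x)\ge\ln2-W. \tag{3}
$$

*A Dataset with Two Solutions and a Barrier Between Them.—* Our dataset records its label twice: as a parity, and as a very small residual rotation. The theorems below are proved in the Supplemental Material.

**Definition 1 (Rotation–Parity Dataset).** Fix $n$ and a *key* $a\in\{1,2\}^n$. Let $V_0\in SO(3)$ be the identity and $V_1$ the rotation by $\delta=2^{-n/2}$ about the $y$ axis. Draw a uniform label $\ell\in\{0,1\}$. Draw $n$ *blocks* $s_k=(R_k,y_k)\in SO(3)\times\{0,1\}^2$ uniformly, conditioned on

$$
R_n\cdots R_1=V_\ell,\qquad y_{1,a_1}\oplus\cdots\oplus y_{n,a_n}=\ell .
$$

Write each block as its three Euler angles, in the order in which they act and truncated to $n$ bits each, followed by its two *markers* $y_k$. The input $x$ is the concatenation of the blocks, with a $0$ added at each end. Thus $L=n(3n+2)+2$. We call this distribution $\mathcal D_a$.

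To sample $\mathcal D_a$, choose any $k$, draw everything except $R_k$ and $y_{k,a_k}$ independently, and solve for these two. By invariance of Haar measure, the result does not depend on $k$.

**Lemma 1 (Two Solutions).** There is an MPS classifier $\theta_{\rm rot}$ of the form (2) with $w=0$, independent of the key, such that $P(\ell\mid x)\ge1-O(n^22^{-n})$ on every data point. There is also a qMPS with $w=1$ and $P(\ell\mid x)=1$ on every data point.

*Proof.* **(MPS)** For an angle bit of place value $\varphi$ whose axis has Pauli matrix $\sigma$, take $A^x=e^{-ix\varphi\sigma/2}/\sqrt2$. For a marker take $A^x=I/\sqrt2$. Let $|v_\ell\rangle$ be the state $|0\rangle$ rotated by $V_\ell$. Before the last site, the normalized state is $|v_\ell\rangle+O(n2^{-n})$ up to a phase.

The last site performs unambiguous discrimination [13]. Choose unit vectors $\beta_\ell\perp v_{1-\ell}$, and set $A^0=2^{-1/2}\sum_\ell|\ell\rangle\langle\beta_\ell|$ and $A^1=(I-A^0A^{0\dagger})^{1/2}$. Since $|\langle\beta_\ell|v_\ell\rangle|=\sin(\delta/2)$, the error is $O(n^24^{-n}/\delta^2)$.

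**(qMPS)** Apply a CNOT from each keyed marker to the bond qubit, and use SWAP gates to pass that qubit along. ∎

The MPS is therefore almost a global minimizer of the negative log-likelihood, and the ansatz contains an exact solution at $w=1$. Nevertheless, no path of good classifiers joins them.

**Theorem 1 (Chance-Level Barrier).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and every key. Every encoding path of bond dimension two that starts at $\theta_{\rm rot}$ contains a classifier with*

$$
W\le L^{-c}\quad\text{on }\mathcal D_a .
$$

*This classifier has single-shot accuracy at most $1/2+L^{-c}$ and negative log-likelihood at least $\ln2-L^{-c}$.*

With high probability, the accuracy bound also holds on a training set of $L^2$ independent samples; see the remark after the proof. The restriction on the bond dimension is necessary, up to the case $\chi=3$.

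**Lemma 2 (One More Qubit Removes Every Barrier).** Let $\theta,\theta'$ have bond dimension $\chi$, with $\theta'$ postselection-free. There is an encoding path of bond dimension $2\chi$, starting at $\theta$ padded with zeros, on which $P(\ell\mid x)$ always lies between its values for $\theta$ and $\theta'$.

*Proof.* Use maps that act separately on the two diagonal blocks and discard the off-diagonal blocks. Turn on the maps and readout of $\theta'$ in the empty second block. Move the initial state linearly from $\rho\oplus0$ to $0\oplus\rho'$, so that (1) is a weighted mean of the two outputs. Finally, move the maps and readout of the unused first block linearly to those of $\theta'$. ∎

This path uses the key, about which $\theta_{\rm rot}$ says nothing. A *statistical query* [14] asks for the mean over the data of a function $F(x,\ell)\in[-1,1]$. Bounded losses and gradients of any model, postselected or not, are examples. The next result places no continuity condition on the updates.

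**Theorem 2 (Hardness at Larger Bond Dimension).** *Let the key be uniformly random. Suppose an algorithm knows $\theta_{\rm rot}$, accesses $\mathcal D_a$ through at most $2^{n/4}$ adaptive statistical queries, and outputs a postselection-free sequential classifier with $\chi\le2^{n/24}$. The queries can be answered with error at most $2^{-n/4}$ so that, with probability at least $1-2^{1-n/4}$, the output has single-shot accuracy at most $1/2+2^{1-n/4}$.*

*Mechanism.—* In $\theta_{\rm rot}$, block $k$ rotates the bond qubit by approximately $R_k$ and ignores the markers. We define the *defect* of a block as its distance from this behavior, minimized over gauges.

If even one block has small defect, the label can be flipped inside that block with almost no change in the state. The classifier can then see the label only where the suitably normalized denominator in (1) nearly vanishes. Without postselection this rarely happens. An accurate endpoint must therefore have a non-negligible defect in every interior block.

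The main step is a rigidity lemma. If the denominator nearly vanishes with even a small probability, the longer side of the chain must steer the qubit accurately through many independent blocks. This forces one of those blocks to have a much smaller defect than the block we started from. Hence the smallest defect cannot cross a fixed level while the classifier remains useful.

*Conclusion.—* At bond dimension two, a nearly perfect MPS and an exact postselection-free circuit can be separated by classifiers that do little better than guessing. A general guarantee for adiabatic encoding must therefore say which MPS pre-training returns, or restrict the data. Low initial loss and an expressive ansatz are not enough.

We do not show that a particular pre-training algorithm returns $\theta_{\rm rot}$. Theorem 1 concerns output probabilities, and it does not constrain the argmax rule with unlimited shots. The exponent $c$ is small and has not been optimized. It remains open whether $L^{-c}$ can be replaced by a superpolynomially small bound, and whether each larger bond dimension has a barrier of its own.

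---

# Supplemental Material

## Notation

The constants $C$, $c'$ and those implicit in $O(\cdot)$ are absolute and may change from line to line.

Identify Hermitian $2\times2$ matrices with $\mathbb R^4$ through the Pauli basis. A CP map is then a real $4\times4$ matrix, and its adjoint $\Phi^*$ is its transpose. We write $\|\cdot\|$ for the operator norm, $[\Phi]=\Phi/\|\Phi\|$, and $\operatorname{Ad}K(\rho)=K\rho K^\dagger$.

The gauge group $\mathcal G=\{\operatorname{Ad}A:A\in SL_2(\mathbb C)\}$ is the connected Lorentz group. It has dimension six, is closed under adjoints, and satisfies $\|T^{-1}\|=\|T\|$. It contains $SO(3)$ as the matrices $\operatorname{diag}(1,R)$.

A CP map is *strictly positive* if it sends nonzero positive semidefinite matrices to positive definite ones. Its adjoint is then strictly positive too.

We absorb the two end sites into $\rho$ and $E_\ell$, put $E=E_0+E_1$, and write $\Phi_k(s)$ for the composite map of block $k$. For $\chi=2$, define the defects

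$$
\Delta_k=\inf_{T,T'\in\mathcal G}\mathbb E\,\big\|[T'\Phi_k(s)T]-R\big\|,\qquad \Delta=\min_{1<k<n}\Delta_k, \tag{S1}
$$

where $s=(R,y)$ is uniform. The same formula defines the defect of any random pair $(\Phi,R)$. The defect is at most $2$. It is unchanged by composing $\Phi$ with fixed gauges, and by passing to $(\Phi^*,R^{-1})$.

## Proof of Theorem 1: Chance-Level Barrier

**A block of small defect hides the label.**

Fix $1<k<n$. Let the prefix $p=(s_1,\dots,s_{k-1})$ and the suffix $v=(s_{k+1},\dots,s_n)$ be independent and uniform. Write $R_p,R_v$ and $\Phi_p,\Phi_v$ for the corresponding ordered products.

**Lemma 3.** Suppose all block maps are strictly positive and $\Delta_k<\eta$, where $\eta\ge\delta$ is sufficiently small. Choose $T,T'$ for which the expectation in (S1) is below $\eta$. Define density matrices

$$
\sigma_p\propto R_p^{-1}T^{-1}\Phi_p(\rho),\qquad \omega_v\propto R_v\,(T'^{-1})^*\,\Phi_v^*(E).
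$$

Then

$$
W\le C\eta^{1/4}+\Pr\big[\operatorname{tr}\omega_v\sigma_p<\eta^{1/4}\big].
$$

*Proof.* Couple the two classes by using the same $p$ and $v$. For label $\ell$, the missing block $s^\ell$ has rotation $R_v^{-1}V_\ell R_p^{-1}$, and its marginal law is uniform. Put $\Psi^\ell=R_v[T'\Phi_k(s^\ell)T]R_p$. Then

$$
P(1\mid x^\ell)=\frac{\operatorname{tr}\omega_v'\,\Psi^\ell(\sigma_p)}{\operatorname{tr}\omega_v\,\Psi^\ell(\sigma_p)},
$$

where $0\preceq\omega'_v\preceq\omega_v$ does not depend on $\ell$.

By Markov's inequality, $\|\Psi^\ell-V_\ell\|\le\sqrt\eta$ for both labels, except with probability $2\sqrt\eta$. In that case, replacing $\Psi^\ell$ by the identity changes the numerator and denominator by $O(\sqrt\eta)$. If also $\operatorname{tr}\omega_v\sigma_p\ge\eta^{1/4}$, the two outputs differ by $O(\eta^{1/4})$. ∎

**The coherent part of a CP map.**

We need to replace noisy maps by elements of $\mathcal G$ in a way that does not depend on the gauge. Let $\mathcal K(\Phi)$ be the compact set of $K$ such that $\Phi-\operatorname{Ad}K$ is CP. Choose $K\in\mathcal K(\Phi)$ maximizing $|\det K|$, and set $M(\Phi)=\operatorname{Ad}K/|\det K|\in\mathcal G$. If the maximum is zero, set $M(\Phi)=\mathrm{id}$.

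**Lemma 4.** Suppose $\Lambda=\gamma\,T'\Phi T$ is unital, where $\gamma>0$ and $T,T'\in\mathcal G$. Then $q=1-|\det\Lambda|$ is nonnegative. If $q$ is sufficiently small, then $\Lambda$ and $T'M(\Phi)T$ are within $Cq$ of the same rotation.

*Proof.* The channel $\Lambda^*$ maps the Bloch ball into itself by $u\mapsto Bu+b$, so $\|B\|\le1$. Since $|\det B|=1-q$, we get $q\ge0$, and every singular value of $B$ is at least $1-q$. The image contains the ball of radius $1-q$ about $b$, so $|b|\le q$.

Thus $\Lambda$ is within $2q$ of $\operatorname{diag}(1,Q)$ for some $Q\in O(3)$. The matrices with $\det Q=-1$ form a compact set of maps that are not CP. For small $q$ it follows that $\Lambda=\operatorname{Ad}U+O(q)$ with $U$ unitary.

Diagonalizing the Choi matrix gives Kraus operators $K_0=U+O(q)$ and $K_1,K_2,K_3=O(\sqrt q)$. Moreover, $\mathcal K(\Lambda)=\{\sum_iz_iK_i:|z|\le1\}$. With $t^2=\sum_{i\ge1}|z_i|^2$,

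$$
\Big|\det\sum_iz_iK_i\Big|\le(1-t^2)|\det K_0|+Ct\sqrt q .
$$

Every maximizer therefore has $t=O(\sqrt q)$. It equals $z_0U+O(q)$, and maximality gives $|z_0|=1-O(q)$.

Finally, if $T=\operatorname{Ad}A$ and $T'=\operatorname{Ad}A'$, then $\mathcal K(\Lambda)=\sqrt\gamma\,A'\mathcal K(\Phi)A$. This correspondence preserves maximizers. ∎

**Rigidity.**

The next lemma is of inverse Littlewood–Offord type; compare Ref. [15] for products of independent matrices. Its proof uses the standard decrease of $L^2$ norms along a random walk, and the Riemannian center of mass [16].

**Lemma 5.** There are absolute constants $C_0,\epsilon_0>0$ with the following property. Let $(\Phi_k,R_k)$, $0\le k\le m$, be independent random pairs, with $m\ge1$. Each $R_k$ is Haar distributed in $SO(3)$, and each $\Phi_k$ takes finitely many strictly positive CP values. Fix $\rho\succeq0$ nonzero and a pure state $\Pi$. Let $\rho_m$ be the density matrix proportional to $\Phi_m\cdots\Phi_0(\rho)$. If $0<\epsilon\le\epsilon_0$ and

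$$
\Pr\Big[\operatorname{tr}\big(\rho_m\,R_m\cdots R_0(\Pi)\big)\le\epsilon^{30}\Big]\ge\epsilon,
$$

then some pair with $1\le k\le m$ has defect at most $\epsilon^{-C_0}m^{-1/16}$.

*Proof.* Since defects are at most $2$, we may assume $m\ge\epsilon^{-C_0}$. Put $\alpha=\epsilon^3/16$ and $r=\alpha^3$.

*Step 1: three states determine the whole product.* Put $\Psi=(R_m\cdots R_1)^{-1}\Phi_m\cdots\Phi_1$. Write $R_0(\Pi)=\phi\phi^\dagger$, and let $\psi$ be a uniformly random member of an orthonormal eigenbasis of $\Phi_0(\rho)$. The trace in the hypothesis is a weighted mean of its values on the two eigenvectors. Hence, with probability at least $\epsilon/2$,

$$
\langle\phi|\Psi(\psi\psi^\dagger)|\phi\rangle\le\epsilon^{30}\operatorname{tr}\Psi(\psi\psi^\dagger). \tag{S2}
$$

Take three independent copies $(\phi_i,\psi_i)$ with the same $\Psi$. By Jensen's inequality, all three satisfy (S2) with probability at least $\epsilon^3/8$. For $i\ne j$, the variable $|\det(\phi_i,\phi_j)|^2$ is uniform on $[0,1]$. We can therefore fix three copies such that

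$$
|\det(\phi_i,\phi_j)|^2\ge\epsilon^3/48\qquad(i\ne j),
$$

and such that the event $\mathcal E$ that all three satisfy (S2) has probability at least $\alpha$. This event depends only on pairs $1,\dots,m$.

No two $\psi_i$ are parallel, because the least eigenvalue of $\phi_i\phi_i^\dagger+\phi_j\phi_j^\dagger$ is at least $\epsilon^3/96>2\epsilon^{30}$. Choose unit vectors $\nu_i\perp\phi_i$. Möbius maps are transitive on distinct triples, so there is $A\in SL_2(\mathbb C)$ with $A\nu_i\propto\psi_i$. Put $T_0=\operatorname{Ad}A$.

Let $K_j$ be Kraus operators of $\Psi T_0$, rescaled so that $\sum_j\|K_j\|_F^2=2$. On $\mathcal E$, (S2) gives

$$
\sum_j|\det(\nu_i,K_j\nu_i)|^2\le2\epsilon^{30}\qquad(i=1,2,3).
$$

For any matrix $K$, the quadratic form $\nu\mapsto\det(\nu,K\nu)$ has coefficients $K_{21}$, $K_{22}-K_{11}$ and $-K_{12}$. By Lagrange interpolation it equals

$$
\sum_i\det(\nu_i,K\nu_i)\prod_{i'\ne i}\frac{\det(\nu,\nu_{i'})}{\det(\nu_i,\nu_{i'})}.
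$$

So the traceless part of $K$ has norm at most $C\epsilon^{-3}\max_i|\det(\nu_i,K\nu_i)|$. The traceless parts of the $K_j$ thus have total squared norm $O(\epsilon^{24})$. By Cauchy–Schwarz,

$$
[\Phi_m\cdots\Phi_1T_0]=R_m\cdots R_1+O(\epsilon^{12})\quad\text{on }\mathcal E. \tag{S3}
$$

*Step 2: passing to a random walk on $\mathcal G$.* Choose $T_k\in\mathcal G$ recursively so that $T_k(I)\propto\Phi_kT_{k-1}(I)$. Let $\Lambda_k\propto T_k^{-1}\Phi_kT_{k-1}$ be unital, and put $q_k=1-|\det\Lambda_k|\ge0$.

On $\mathcal E$, (S3) shows that $T_m$ is within $O(\epsilon^{12})$ of a rotation. Hence so is $\Lambda_m\cdots\Lambda_1$. Taking determinants gives

$$
\sum_kq_k=O(\epsilon^{12})\quad\text{on }\mathcal E. \tag{S4}
$$

Put $M_k=M(\Phi_k)$, and define

$$
S_k(g)=M_kgR_k^{-1},\qquad g_0=T_0,\qquad g_k=S_k(g_{k-1}).
$$

The maps $S_k$ are independent. On $\mathcal E$, Lemma 4 places $\Lambda_k$ and $T_k^{-1}M_kT_{k-1}$ within $Cq_k$ of a common rotation. By (S4) and telescoping, $T_k^{-1}M_k\cdots M_1T_0$ and $\Lambda_k\cdots\Lambda_1$ are within $O(\epsilon^{12})$ of a common rotation, for every $k$. Together with (S3), this gives

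$$
\|T_k^{-1}g_k\|\le2\ \text{ for all }k,\qquad g_m=\mathrm{id}+O(\epsilon^{12})\quad\text{on }\mathcal E. \tag{S5}
$$

Give $\mathcal G$ the left-invariant Riemannian metric $d$ defined by the Frobenius inner product on its Lie algebra. Right multiplication by a rotation preserves this metric, so every $S_k$ is an isometry. On bounded sets, $d(g,\mathrm{id})$ is comparable to $\|g-\mathrm{id}\|$. A ball of radius $t\le1$ has volume comparable to $t^6$. For small $\epsilon$, (S5) implies $d(g_m,\mathrm{id})\le r/2$ on $\mathcal E$.

*Step 3: a step at which the walk barely spreads.* Define the $(1/r)$-Lipschitz functions

$$
f_k(g)=\mathbb E\big(1-d(g,g_k)/r\big)_+ .
$$

They satisfy $f_k=\mathbb E[f_{k-1}\circ S_k^{-1}]$. Consequently $\sup f_k\ge f_m(\mathrm{id})\ge\alpha/2$ for every $k$. Put

$$
\xi_k=\sup_g|f_k(S_kg)-f_{k-1}(g)|\le1,
$$

which depends only on pair $k$. The difference inside this supremum is $(2/r)$-Lipschitz, so its modulus is at least $\xi_k/2$ on a ball of radius $r\xi_k/4$. Since isometries preserve volume,

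$$
\|f_{k-1}\|_2^2-\|f_k\|_2^2=\mathbb E\|f_{k-1}\circ S_k^{-1}-f_k\|_2^2\ge c'r^6\,\mathbb E\xi_k^8 .
$$

As $\|f_0\|_2^2\le Cr^6$, we obtain $\sum_k\mathbb E\xi_k^8\le C$.

The martingale $h_k=\Pr[\mathcal E\mid\text{pairs }1,\dots,k]$ satisfies $\sum_k\mathbb E(h_k-h_{k-1})^2\le1$. Using (S4) as well, fix $k$ with

$$
\mathbb E\xi_k^8+\mathbb E(h_k-h_{k-1})^2+\mathbb E[q_k1_{\mathcal E}]\le C/m. \tag{S6}
$$

Call pair $k$ *typical* if $\xi_k\le\alpha/20$. It is atypical with probability at most $C\alpha^{-8}/m\le1/2$.

*Step 4: the walk has a single cluster.* We claim that $H=\{f_{k-1}\ge\alpha/10\}$ has diameter $O(\alpha)$.

If $f_k(g)\ge\alpha/20$, the open $r$-ball about $g$ contains $g_k$ with probability at least $\alpha/20$. So $\{f_k\ge\alpha/20\}$ is covered by at most $20/\alpha$ balls of radius $2r$. A typical $S_k$ maps $H$ into this set.

Fix $u,u'\in H$ and put $B=u^{-1}u'$. On some event $\mathcal A$ of probability at least $c'\alpha^2$, the points $S_ku$ and $S_ku'$ lie in two fixed balls of the cover. Since $(S_ku)^{-1}S_ku'=R_kBR_k^{-1}$, any two values $R,R'$ taken by $R_k$ on $\mathcal A$ satisfy

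$$
\|RBR^{-1}-R'BR'^{-1}\|\le Cr\|B\|. \tag{S7}
$$

Fix $R'$. Write $B$ as a boost of rapidity $t$ times a rotation $Q$. Then $\|B\|=e^t$, and the spatial part $z$ of its first column has length $\sinh t$. By (S7), $|R_kz-R'z|\le Cre^t$ on $\mathcal A$. A spherical cap of radius $\beta$ has measure $O(\beta^2)$, and $R_k$ is Haar distributed. Hence $e^{-t}\sinh t=O(r/\alpha)$, so $B=Q+O(r/\alpha)$.

Let $Q$ have unit axis $e$ and angle $\vartheta\in[0,\pi]$. Applying (S7) to the vector $R'e$ gives

$$
\sin(\vartheta/2)\,|R_ke\times R'e|\le Cr/\alpha\quad\text{on }\mathcal A .
$$

The same cap estimate yields $\vartheta=O(r/\alpha^2)=O(\alpha)$. This proves the claim.

*Step 5: the centers of the cluster give the gauges.* For $j\in\{k-1,k\}$, put $\mu_j=(f_j-\alpha/4)_+$. This function has bounded support, and $\int\mu_j\ge c'\alpha(\alpha r)^6$ by the Lipschitz bound. Choose a minimizer $b_j$ of

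$$
J_j(g)=\int d(g,u)^2\mu_j(u)\,du .
$$

The points $b_j$ are deterministic.

For a typical pair, $\mu_{k-1}$ and $\mu_k\circ S_k$ are both supported in $H$ and differ by at most $\xi_k$. The point $S_k^{-1}b_k$ minimizes $J_k\circ S_k$. Both it and $b_{k-1}$ lie within $O(\alpha)$ of $H$, since any point of $H$ does better than a more distant point.

On a sufficiently small convex ball containing $u$, the Hessian of $d(\cdot,u)^2$ is at least the metric tensor. By homogeneity, the radius needed is the same everywhere. On such a ball containing $H$ and both minimizers, we also have $|J_{k-1}-J_k\circ S_k|\le C\xi_k$. Therefore

$$
\tfrac12\,d(b_{k-1},S_k^{-1}b_k)^2\int\mu_{k-1}\le J_{k-1}(S_k^{-1}b_k)-J_{k-1}(b_{k-1})\le C\xi_k .
$$

For typical pairs we conclude that $d(S_kb_{k-1},b_k)\le1$ and

$$
\|b_k^{-1}M_kb_{k-1}-R_k\|\le\alpha^{-C}\sqrt{\xi_k}. \tag{S8}
$$

*Step 6: returning from $M_k$ to $\Phi_k$.* Let $\mathcal N$ be the event that pair $k$ is typical and

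$$
\big\|[b_k^{-1}\Phi_kb_{k-1}]-[b_k^{-1}M_kb_{k-1}]\big\|>m^{-1/4}.
$$

Let $\mathcal B$ be the event $d(g_{k-1},H)\le r$. The first event depends only on pair $k$, and the second only on earlier pairs.

The point $g'=S_k^{-1}\cdots S_m^{-1}(\mathrm{id})$ is independent of $g_{k-1}$. On $\mathcal E\setminus\mathcal B$, it lies outside $H$ and within $r/2$ of $g_{k-1}$. Thus

$$
\Pr[\mathcal E\setminus\mathcal B]\le\mathbb E\big[2f_{k-1}(g')1_{g'\notin H}\big]\le\alpha/5 .
$$

Using (S6) to replace $h_k$ by $h_{k-1}$, we get

$$
\Pr[\mathcal E\cap\mathcal B\cap\mathcal N]=\mathbb E[h_k1_{\mathcal B}1_{\mathcal N}]\ge\tfrac45\alpha\Pr[\mathcal N]-Cm^{-1/2}. \tag{S9}
$$

On $\mathcal E\cap\mathcal B\cap\mathcal N$, we have $d(g_j,b_j)\le2$ for $j=k-1,k$. By (S5), the gauges $X=b_k^{-1}T_k$ and $Y=T_{k-1}^{-1}b_{k-1}$ then have bounded norm, as do their inverses. Lemma 4 gives

$$
b_k^{-1}\Phi_kb_{k-1}\propto X\Lambda_kY,\qquad b_k^{-1}M_kb_{k-1}=X\Lambda_kY+O(q_k).
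$$

So $q_k\ge c'm^{-1/4}$ on this event. By (S6), the event has probability $O(m^{-3/4})$. Comparing with (S9) gives $\Pr[\mathcal N]\le C\alpha^{-1}m^{-1/2}$.

Use the gauges $b_{k-1}$ and $b_k^{-1}$ in (S1). By (S6) and (S8), the defect of pair $k$ is at most

$$
2\Pr[\text{atypical}]+2\Pr[\mathcal N]+m^{-1/4}+\alpha^{-C}\,\mathbb E\sqrt{\xi_k}\ \le\ \epsilon^{-C_0}m^{-1/16},
$$

for a sufficiently large $C_0$. ∎

**Following the path.**

Fix $0<c_1<1/(16(C_0+120))$, and put

$$
\epsilon=n^{-c_1},\qquad \eta=(\epsilon^{30}/2)^4 .
$$

For large $n$, we have $\eta\ge\delta$ and

$$
\epsilon^{-C_0}(n/3)^{-1/16}<\eta/2. \tag{S10}
$$

Given an encoding path, add $\zeta\operatorname{tr}(\cdot)I$ to every block map, with $\zeta>0$. The path is compact and there are finitely many data points, so the denominators in (1) are bounded below. For sufficiently small $\zeta$, the modified path has four properties:

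- Every block map is strictly positive.
- The separation differs from its original value by at most $\epsilon$ at all times.
- At the start, $\Delta<\eta/2$, because the blocks of $\theta_{\rm rot}$ have defect $O(2^{-n})$.
- At the end, $\Phi_v^*(E)\propto I$ for every suffix $v$.

We next check that $\min(\Delta,1/10)$ is continuous along the modified path. There is $\Gamma$ such that every block map and its adjoint satisfy

$$
\zeta\operatorname{tr}(X)I\preceq\Phi(X)\preceq\Gamma\operatorname{tr}(X)I\qquad(X\succeq0).
$$

Suppose the expectation in (S1) is at most $1/10$. Then $[T'\Phi_k(s)T]$ is within $1/10$ of a rotation for some $s$, so $T'\Phi_k(s)T(I)$ has condition number at most $2$. Hence $T'(I)$ has condition number at most $2\Gamma/\zeta$. Taking adjoints gives the same bound for $T^*(I)$. The relevant gauges therefore lie in a fixed compact set, which proves continuity.

There are now two cases.

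*Case 1: $\Delta<\eta$ at the end.* Apply Lemma 3 there. The state $\omega_v$ is a Haar rotation of a fixed state, independent of $\sigma_p$. Given $p$, the overlap $\operatorname{tr}\omega_v\sigma_p$ is distributed as $(1+\beta U)/2$, with $0\le\beta\le1$ and $U$ uniform on $[-1,1]$. It is below $\eta^{1/4}$ with probability at most $\eta^{1/4}$. Thus $W\le C\eta^{1/4}\le\epsilon$.

*Case 2: $\Delta\ge\eta$ at the end.* By continuity, $\Delta=\eta/2$ at some time. Apply Lemma 3 at that time, to a block $k$ attaining the minimum. Suppose that

$$
\Pr\big[\operatorname{tr}\omega_v\sigma_p<\eta^{1/4}\big]\ge\epsilon. \tag{S11}
$$

If $k>n/2$, fix $v$ so that this inequality holds over $p$. Choose a pure state $\Pi$ with $\omega_v\succeq\Pi/2$. Then $\operatorname{tr}\Pi\sigma_p\le\epsilon^{30}$ with probability at least $\epsilon$. This is the hypothesis of Lemma 5 for blocks $1,\dots,k-1$, with $T^{-1}$ absorbed into the last map.

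If $k\le n/2$, fix $p$ instead and choose $\Pi$ with $\sigma_p\succeq\Pi/2$. Lemma 5 now applies to the pairs $(\Phi_j^*,R_j^{-1})$ in the order $j=n,\dots,k+1$. The initial matrix is $E$, and $(T'^{-1})^*$ is absorbed into the last map.

In both situations $m\ge n/3$, and the block supplied by Lemma 5 is neither block $1$ nor block $n$. By (S10), its defect is below $\eta/2$. This contradicts $\Delta=\eta/2$. Hence (S11) is false, and Lemma 3 gives $W\le C\eta^{1/4}+\epsilon\le2\epsilon$.

In either case, the original path contains a point with $W\le3\epsilon$. For large $n$ this is at most $L^{-c}$, with $c=c_1/3$. Equation (3) completes the proof of Theorem 1. ∎

**Remark (finite training sets).** For the modified classifiers, $P(\ell\mid x)>t$ is a polynomial inequality of degree $O(L)$ in $O(L)$ real parameters, including $\zeta$. By Ref. [17], the sets of $(x,\ell,t)$ defined this way have VC dimension $O(L\log L)$. On $L^2$ independent samples, empirical and true single-shot accuracies therefore agree uniformly to within $L^{-1/3}$, with probability $1-o(1)$. Given a path whose denominators are positive on the sample, choose $\zeta$ so that the outputs on the sample change by at most $\epsilon$. The argument above gives a point with training accuracy at most $1/2+2\epsilon+L^{-1/3}\le1/2+L^{-c}$.

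## Proof of Theorem 2: Hardness at Larger Bond Dimension

Let $\mathcal D_*$ be the dataset with the same labels and rotations, but with independent uniform markers. We combine the standard argument for parities [14] with the mixing argument for quasirandom groups [18].

**The queries do not reveal the key.** The density of $\mathcal D_a$ with respect to $\mathcal D_*$ is $1+\gamma_a$, where

$$
\gamma_a=(-1)^{\ell+\sum_ky_{k,a_k}} .
$$

These $2^n$ functions are orthonormal under $\mathcal D_*$. By Bessel's inequality, each query has means under $\mathcal D_a$ and $\mathcal D_*$ that differ by more than $2^{-n/4}$ for at most $2^{n/2}$ keys.

Fix the algorithm's randomness and answer its queries according to $\mathcal D_*$. Count the function $P(\ell\mid x)$ of its output as one further query. For all but a $2^{1-n/4}$ fraction of keys, every answer is valid for $\mathcal D_a$, and the output's accuracies on the two datasets differ by at most $2^{-n/4}$. For the remaining keys, answer truthfully.

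**The rotations alone do not help.** Consider a postselection-free classifier under $\mathcal D_*$. Fix the markers and $R_5,\dots,R_n$, which are independent of the label. Expand in matrix units at the three cuts between the first four blocks. This writes $P(1\mid x)$ as a sum of $\chi^6$ products

$$
u_4(R_4)\,u_3(R_3)\,u_2(R_2)\,u_1(R_1).
$$

Here $|u_i|\le1$, because channels contract the trace norm.

Let $\pi_j$ be the spin-$j$ representation of $SO(3)$, of dimension $d_j=2j+1$. Put $\hat u_i(j)=\mathbb E\,u_i(R)\pi_j(R)$. Parseval's identity gives $\sum_jd_j\|\hat u_i(j)\|_F^2\le1$, so $\|\hat u_i(j)\|\le d_j^{-1/2}$. The mean of one product, conditioned on $R_4R_3R_2R_1=h$, is the convolution

$$
G(h)=\sum_jd_j\operatorname{tr}\big[\pi_j(h)^{-1}\hat u_4(j)\hat u_3(j)\hat u_2(j)\hat u_1(j)\big].
$$

The two labels correspond to $h_\ell=(R_n\cdots R_5)^{-1}V_\ell$, and $\|\pi_j(h_1)-\pi_j(h_0)\|\le j\delta$. By Cauchy–Schwarz,

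$$
|G(h_1)-G(h_0)|\le\delta\sum_j j\,\|\hat u_4(j)\|_F\|\hat u_1(j)\|_F\le\delta .
$$

The accuracy on $\mathcal D_*$ is therefore at most $1/2+\chi^6\delta\le1/2+2^{-n/4}$. Adding the error $2^{-n/4}$ from the first part proves Theorem 2. ∎
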